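\documentclass[onecolumn,11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmin}{\mathbf{m}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\DC}{\mathsf{DC}}
\newcommand{\AD}{\mathsf{AD}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\Ut}{\mathsf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Game of Coding: A Short Proof of Sybil Resistance}
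\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector (DC) estimates a number from the reports of honest and adversarial nodes. It accepts the reports if their range is below a threshold, and then outputs the midpoint of the two extreme reports. Akbari Nodehi, Cadambe, and Maddah-Ali proved that this scheme is \emph{Sybil resistant}: for a fixed number of honest nodes, the Stackelberg equilibrium is the same against many adversarial nodes as against one. We give a short, self-contained proof of their theorem in its full generality. It rests on one identity: the estimation error equals the largest absolute noise minus half the range. From this identity we obtain a rule that turns any list of adversarial reports into one report, never changes the DC's decision, and never reduces the error of an accepted estimate. Sybil resistance follows by monotonicity of the adversary's utility. We also give a short derivation of their formula for the trade-off between acceptance and error.
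\end{abstract}

\section{Introduction}
A repetition code corrects adversarial errors only when the honest nodes form a majority. In open systems, such as decentralized machine learning platforms, this is hard to guarantee, because one participant can enter under many identities. Such behavior is called a Sybil attack \cite{douceur}.

The \emph{game of coding} of Akbari Nodehi, Cadambe, and Maddah-Ali \cite{first} replaces the honest majority with an assumption about incentives. The adversary wants the data collector (DC) to make a large error, but it also wants the reports to be accepted. The two-node game was solved in \cite{first}. The main theorem of \cite{sybil}, stated there as Theorems~2 and~3, concerns any number of nodes.\footnote{We follow the numbering of the revised version of \cite{sybil}, which allows any number of honest nodes.} It says that adversarial nodes beyond the first change neither the largest attainable error nor the equilibrium. Later work has treated vector-valued computations \cite{vector} and adversarial noise that depends on the computed value \cite{dependent}.

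The only earlier proof of Sybil resistance that we know is that of \cite{sybil}, which is also outlined in the tutorial \cite{tutorial}. It has three stages. First, an optimal adversarial distribution is conditioned on its own reports being consistent, and is shown to remain optimal (Appendix~A there). Second, all adversarial noises are replaced by the one of largest magnitude, and the effect on acceptance and error is checked in eight cases (Appendix~B). Third, the result is transferred to the equilibrium through the correctness theorem for an algorithm that computes the optimal threshold (Sections~IV and~VI).

We keep two ideas from \cite{sybil}: duplicating a report, and selecting the noise of largest magnitude. The three stages are replaced as follows.
\begin{enumerate}
\item {\bf One Identity in Place of the Eight Cases:} The error is the largest absolute noise minus half the range. Hence deleting reports cannot reduce the error, provided that a noise of largest magnitude survives.
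\item {\bf No Conditioning:} When the adversarial reports are inconsistent among themselves, the single node sends a value that is certain to be rejected. The two systems then have the same acceptance event, for every strategy, whether optimal or not.
\item {\bf No Threshold Algorithm:} Each outcome of either game is dominated by an outcome of the other. This alone forces the best-response outcomes to coincide.
\end{enumerate}
The identity is a form of the familiar relation $|a+b|+|a-b|=2\max\{|a|,|b|\}$. A report that is always rejected appears, for another purpose, in \cite[Appendix~F]{sybil}. Two games are compared through their sets of outcomes in \cite{dependent}, where those sets are equal, and the picture of best responses as undominated outcomes is described in \cite{vector}.

Section~\ref{sec:model} defines the game and Section~\ref{sec:results} states the results. Sections~\ref{sec:curve} and~\ref{sec:equilibrium} contain the entire proof of Sybil resistance. Section~\ref{sec:formula} and the appendix are needed only for the explicit trade-off curve.

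\subsection{Main Contributions of This Paper}
\begin{itemize}
\item We prove Theorems~2 and~3 of \cite{sybil} from two lemmas of a few lines each, without using any earlier result. The second lemma also yields Theorem~1 of \cite{sybil}.
\item We shorten the proof of the explicit trade-off formula \cite[Theorem~4 and Remark~4]{sybil}. Here the method, Jensen's inequality for a concave envelope, is that of \cite{first,sybil}. We apply it to a pointwise bound, so the adversary's distribution need not be modified first. We also show that the restriction on the adversary in that formula is unnecessary for thresholds $\eta\geq 3$.
\end{itemize}

\subsection{Notation}
Random objects are written in bold. For $x,y\in\mathbb{R}^2$, the relation $x\leq y$ is coordinatewise, and we then say that $y$ \emph{dominates} $x$. The \emph{endpoints} of a finite nonempty set $S\subset\mathbb{R}$ are $\min S$ and $\max S$, and we write
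\begin{align}
r(S)\triangleq\max S-\min S,\qquad
e(S)\triangleq\frac{|\max S+\min S|}{2},\qquad
\|S\|\triangleq\max_{x\in S}|x|.
\end{align}

\section{Problem formulation}\label{sec:model}
We recall the model of \cite{sybil}. There are $N$ nodes, of which $t$ are adversarial and $N-t$ are honest, with $1\leq t<N$. Node $i$ reports $\by_i=\bu+\bn_i$, where $\bu$ is the value to be estimated. The honest noises have a fixed joint law and lie in $[-\Delta,\Delta]$, for some $\Delta>0$. The adversary chooses the joint law $g$ of its $t$ noises, which are independent of $\bu$ and of the honest noises. Any distribution on $\mathbb{R}^t$ is allowed, including those with atoms.

The DC chooses a threshold $\eta\geq2$. It accepts if $\max_i\by_i-\min_i\by_i\leq\eta\Delta$, and in that case it outputs $(\max_i\by_i+\min_i\by_i)/2$. Let $\bH$ and $\bT$ be the sets of values taken by the honest and the adversarial noises, respectively. Since $\bu$ cancels from both the test and the error, the probability of acceptance and the mean squared error are
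\begin{align}
\PA_N(g,\eta)&=\Pr\big(r(\bH\cup\bT)\leq\eta\Delta\big),\label{eq:PA}\\
\MSE_N(g,\eta)&=\E\big[e(\bH\cup\bT)^2\,\big|\,r(\bH\cup\bT)\leq\eta\Delta\big].\label{eq:MSE}
\end{align}
Accordingly, we call a set $S$ \emph{accepted} if $r(S)\leq\eta\Delta$, and \emph{rejected} otherwise. Strategies with $\PA_N=0$ are excluded, as \eqref{eq:MSE} is undefined for them. The \emph{outcome} of $g$ is the pair $(\MSE_N(g,\eta),\PA_N(g,\eta))$, and $\mR^\eta_{N,t}$ denotes the set of all outcomes. The trade-off curve is
\begin{align}\label{eq:c}
c^\eta_{N,t}(\alpha)\triangleq\sup\big\{\beta:(\beta,p)\in\mR^\eta_{N,t},\ p\geq\alpha\big\},\qquad 0<\alpha\leq1.
\end{align}

The utilities $\Ut^N_\AD(g,\eta)$ and $\Ut^N_\DC(g,\eta)$ are obtained by applying fixed functions $Q_\AD$ and $Q_\DC$ to the outcome of $g$. The function $Q_\AD$ is strictly increasing in each coordinate, while $Q_\DC$ is non-increasing in the error and non-decreasing in the probability of acceptance. The DC moves first. The adversary's best responses, and those among them that are worst for the DC, are
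\begin{align}
\mB^\eta_{N,t}\triangleq\argmax_{g}\ \Ut^N_\AD(g,\eta),\qquad
\bar{\mB}^\eta_{N,t}\triangleq\argmin_{g\in\mB^\eta_{N,t}}\ \Ut^N_\DC(g,\eta).
\end{align}
A threshold is \emph{optimal} if it maximizes
\begin{align}\label{eq:objective}
\eta\longmapsto\min_{g\in\mB^\eta_{N,t}}\Ut^N_\DC(g,\eta).
\end{align}
A Stackelberg equilibrium is the pair of utilities at an optimal threshold $\eta^*$ and a response in $\bar{\mB}^{\eta^*}_{N,t}$.

\section{Main Results}\label{sec:results}
We first state Sybil resistance, and then the explicit form of the trade-off curve.

\subsection{Fundamental Results}
The games with parameters $(N,t)$ and $(N-t+1,1)$ have the same honest nodes, but the second has only one adversarial node. The next two theorems compare them, and contain Theorems~2 and~3 of \cite{sybil}, respectively.

\begin{theorem}\label{thm:curve}
Let $1\leq t<N$, $\eta\geq2$, and $0<\alpha\leq1$. Then
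\begin{align}
c^\eta_{N,t}(\alpha)=c^\eta_{N-t+1,1}(\alpha).
\end{align}
\end{theorem}
Section~\ref{sec:curve} proves this theorem.

\begin{theorem}\label{thm:equilibrium}
Let $1\leq t<N$. The games $(N,t)$ and $(N-t+1,1)$ have the same optimal thresholds. At every $\eta\geq2$, and in particular at each optimal threshold,
\begin{align}
\Ut^N_\AD(g,\eta)&=\Ut^{N-t+1}_\AD(\hat g,\eta)
&&\text{for all } g\in\mB^\eta_{N,t},\ \hat g\in\mB^\eta_{N-t+1,1},\label{eq:sameAD}\\
\Ut^N_\DC(g,\eta)&=\Ut^{N-t+1}_\DC(\hat g,\eta)
&&\text{for all } g\in\bar{\mB}^\eta_{N,t},\ \hat g\in\bar{\mB}^\eta_{N-t+1,1}.\label{eq:sameDC}
\end{align}
\end{theorem}
Section~\ref{sec:equilibrium} proves this theorem.

\begin{remark}
In these two theorems the honest noises need not be symmetric, continuous, or independent of each other. Nor do we assume that the extrema in Section~\ref{sec:model} are attained. The proofs show that each is attained in one game exactly when it is attained in the other.
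\end{remark}

\subsection{Analytical Results}\label{sec:analytical}
Now suppose that the $\ell\triangleq N-t$ honest noises are i.i.d., with a symmetric density $f$ and a distribution function $F$ that is strictly increasing on $[-\Delta,\Delta]$. Their minimum $\bmin$ has density $w=\ell f\,(1-F)^{\ell-1}$. For $z\in I\triangleq[(\eta-1)\Delta,(\eta+1)\Delta]$, put
\begin{align}
k(z)\triangleq\int_{z-\eta\Delta}^{\Delta}w(x)\,dx,\qquad
\nu(z)\triangleq\int_{z-\eta\Delta}^{\Delta}(x+z)^2w(x)\,dx.
\end{align}
The function $k$ is a continuous decreasing bijection from $I$ to $[0,1]$. Thus $h\triangleq\nu\circ k^{-1}$ is continuous on $[0,1]$, and $h(0)=0$. Let $h^*$ be its concave envelope, that is, its least concave majorant. Following \cite{sybil}, call $g$ \emph{strong} if every adversarial noise has magnitude at least $\Delta$ almost surely.

\begin{theorem}\label{thm:formula}
Let $1\leq t<N$, $\eta\geq2$, and $0<\alpha\leq1$. The maximum of $\MSE_N(g,\eta)$ over strong $g$ with $\PA_N(g,\eta)\geq\alpha$ equals $h^*(\alpha)/(4\alpha)$.
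\end{theorem}
This is Theorem~4 of \cite{sybil}, and Section~\ref{sec:formula} proves it.

\begin{remark}\label{rem:unrestricted}
If $\eta\geq3$, or if the honest noise is uniform, the word ``strong'' can be dropped, so that $c^\eta_{N,t}(\alpha)=h^*(\alpha)/(4\alpha)$. The uniform case is Remark~4 of \cite{sybil}. Appendix~\ref{app:unrestricted} proves both cases.
\end{remark}

\section{Proof of Theorem \ref{thm:curve}}\label{sec:curve}
Fix $\eta\geq2$. By \eqref{eq:c}, it suffices to show that
\begin{align}\label{eq:mutual}
\text{every point of either }\mR^\eta_{N,t}\text{ or }\mR^\eta_{N-t+1,1}\text{ is dominated by a point of the other.}
\end{align}

\subsection{Proving $c^\eta_{N,t}(\alpha)\geq c^\eta_{N-t+1,1}(\alpha)$}
Given a one-node strategy, let all $t$ nodes send its report. The set $\bT$ is unchanged, and so is the outcome.

\subsection{Proving $c^\eta_{N,t}(\alpha)\leq c^\eta_{N-t+1,1}(\alpha)$}
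The center of the interval $[\min S,\max S]$ is at distance $e(S)$ from the origin, and the farthest point of the interval lies $r(S)/2$ beyond the center. Hence
\begin{align}\label{eq:identity}
e(S)=\|S\|-\frac{r(S)}{2}.
\end{align}
For a finite nonempty set $T\subset\mathbb{R}$, define
\begin{align}
\phi(T)\triangleq
\begin{cases}
\text{the element of $T$ of largest magnitude (the positive one in a tie)},& r(T)\leq\eta\Delta,\\
(\eta+2)\Delta,& r(T)>\eta\Delta.
\end{cases}
\end{align}

\begin{lemma}\label{lem:one}
Let $H\subset[-\Delta,\Delta]$ and $T\subset\mathbb{R}$ be finite and nonempty. Put $S=H\cup T$ and $S'=H\cup\{\phi(T)\}$. Either both sets are rejected, or both are accepted and $e(S')\geq e(S)$.
\end{lemma}
\begin{proof}
If $r(T)>\eta\Delta$, both are rejected, since $r(S)\geq r(T)$ and $r(S')\geq(\eta+1)\Delta$.

Otherwise $S'\subseteq S$ and $\|S'\|=\|S\|$. Therefore $r(S')\leq r(S)$, and \eqref{eq:identity} gives $e(S')\geq e(S)$. It remains to show that if $S$ is rejected, then so is $S'$. In that case $\|S\|\geq r(S)/2>\Delta$. No element of $H$ has such a large magnitude, so $|\phi(T)|=\|S\|$, and $\phi(T)$ is an endpoint of $S$. The other endpoint is at distance $r(S)>\eta\Delta\geq r(T)$ from $\phi(T)\in T$, so it belongs to $H$. Thus $S'$ contains both endpoints of $S$, and is rejected.
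\end{proof}

Given a $t$-node strategy $g$, let the single node draw $\bT$ according to $g$ and use the noise $\phi(\bT)$. This is a valid strategy, since $\phi(\bT)$ is a Borel function of the adversarial noises alone. By Lemma~\ref{lem:one}, the acceptance event is unchanged, and the error on that event does not decrease. By \eqref{eq:PA} and \eqref{eq:MSE}, the new outcome dominates that of $g$. This proves \eqref{eq:mutual} and Theorem~\ref{thm:curve}.

\section{Proof of Theorem \ref{thm:equilibrium}}\label{sec:equilibrium}
\begin{lemma}\label{lem:max}
Let $X,Y\subseteq\mathbb{R}^2$, and suppose that every point of either set is dominated by a point of the other. Then $Q_\AD$ has the same maximizers on $X$ and on $Y$.
\end{lemma}
\begin{proof}
By monotonicity, $Q_\AD$ has the same supremum on both sets. Let $x$ be a maximizer on $X$, and choose $y\in Y$ and $x'\in X$ with $x\leq y\leq x'$. Strict monotonicity forces $x'=x$. Hence $x=y$ lies in $Y$ and is a maximizer there. The converse follows by exchanging $X$ and $Y$.
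\end{proof}

The outcomes of the best responses in a game are exactly the maximizers of $Q_\AD$ on its set of outcomes. By \eqref{eq:mutual} and Lemma~\ref{lem:max}, they form the same set $\mJ^\eta$ in both games. Both sides of \eqref{eq:sameAD} equal the constant value of $Q_\AD$ on $\mJ^\eta$, and both sides of \eqref{eq:sameDC} equal $\min_{\mJ^\eta}Q_\DC$. This minimum is also the DC's objective \eqref{eq:objective} in both games, so the optimal thresholds agree. This proves Theorem~\ref{thm:equilibrium}.

\begin{remark}
Suppose that the supremum in \eqref{eq:c} is attained, as is taken for granted in \cite{sybil}. Then Lemma~\ref{lem:max} also applies to $X=\mR^\eta_{N,t}$ and $Y=\{(c^\eta_{N,t}(\alpha),\alpha):0<\alpha\leq1\}$. So $\mJ^\eta$, and with it the DC's objective, can be computed by maximizing $Q_\AD$ along the trade-off curve. This is Theorem~1 of \cite{sybil}.
\end{remark}

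\section{Proof of Theorem \ref{thm:formula}}\label{sec:formula}
Both constructions in Section~\ref{sec:curve} take strong strategies to strong strategies. We may therefore assume that there is a single adversarial noise $\bz$. For $z\in\mathbb{R}$, let $\mathcal{A}_z$ be the event that $\bH\cup\{z\}$ is accepted, and put
\begin{align}
K(z)\triangleq\Pr(\mathcal{A}_z),\qquad
V(z)\triangleq4\,\E\big[e(\bH\cup\{z\})^2\,\ind_{\mathcal{A}_z}\big].
\end{align}
By independence, the probability of acceptance is $p=\E K(\bz)$, and the mean squared error is $\E V(\bz)/(4p)$.

\subsection{Proof of the Upper Bound}
For $z\geq\Delta$, the endpoints of $\bH\cup\{z\}$ are $\bmin$ and $z$, so
\begin{align}
K(z)=\Pr(\bmin\geq z-\eta\Delta),\qquad
V(z)=\E\big[(\bmin+z)^2\,\ind\{\bmin\geq z-\eta\Delta\}\big].
\end{align}
On $I$, these functions equal $k$ and $\nu$. To the right of $I$, both vanish. On $[\Delta,(\eta-1)\Delta]$, we have $K=1$, and $V$ is non-decreasing because $\bmin+z\geq0$. Hence $V\leq\nu((\eta-1)\Delta)=h(1)$ there. Since the honest noise is symmetric, $K$ and $V$ are even, and we conclude that
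\begin{align}\label{eq:pointwise}
V(z)\leq h(K(z))\qquad\text{whenever } |z|\geq\Delta.
\end{align}
For a strong strategy with $p\geq\alpha$, it follows that
\begin{align}\label{eq:jensen}
\frac{\E V(\bz)}{4p}
\overset{(a)}{\leq}\frac{\E\,h^*(K(\bz))}{4p}
\overset{(b)}{\leq}\frac{h^*(p)}{4p}
\overset{(c)}{\leq}\frac{h^*(\alpha)}{4\alpha}.
\end{align}
Here (a) uses \eqref{eq:pointwise}, (b) is Jensen's inequality, and (c) holds because $h^*$ is concave with $h^*(0)\geq0$.

\subsection{Proof of the Lower Bound}
Since $h$ is continuous, the convex hull of its graph is compact, and the upper boundary of this hull is the graph of $h^*$. Hence $(\alpha,h^*(\alpha))$ is a finite convex combination $\sum_i\lambda_i(q_i,h(q_i))$. Let $\bz=k^{-1}(q_i)$ with probability $\lambda_i$. This strategy is supported on $I$, so it is strong. It has $\E K(\bz)=\alpha$ and $\E V(\bz)=h^*(\alpha)$, which proves Theorem~\ref{thm:formula}.

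\appendices
\section{Proof of Remark \ref{rem:unrestricted}}\label{app:unrestricted}
By Theorem~\ref{thm:curve} and \eqref{eq:jensen}, it suffices to extend \eqref{eq:pointwise} to $|z|<\Delta$. For such $z$ we have $K(z)=1$, so we must show that $V(z)\leq h(1)=V(b)$, where $b\triangleq(\eta-1)\Delta$. Every set considered below is accepted.

\textbf{Case 1: $\eta\geq3$.} By \eqref{eq:identity} and $b\geq2\Delta$,
\begin{align}
e(\bH\cup\{z\})\leq\Delta-\frac{r(\bH)}{2}\leq\frac b2-\frac{r(\bH)}{4}
=\frac{e(\bH\cup\{b\})+e(\bH\cup\{-b\})}{2}.
\end{align}
Square both sides, use convexity of the square, and take expectations. This gives $V(z)\leq(V(b)+V(-b))/2=V(b)$.

\textbf{Case 2: uniform noise.} As a function of $z$, the sum of the endpoints of $\bH\cup\{z\}$ is constant on $[\min\bH,\max\bH]$ and has slope one outside it. Its square is therefore Lipschitz on $[-\Delta,\Delta]$, uniformly in $\bH$, and we may differentiate under the expectation:
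\begin{align}
V'(z)=2\,\E\big[(z+\min\bH)\ind\{\max\bH<z\}\big]+2\,\E\big[(z+\max\bH)\ind\{\min\bH>z\}\big].
\end{align}
Put $x=(\Delta+z)/(2\Delta)$ and $y=1-x$. The event $\max\bH<z$ has probability $x^\ell$. Given this event, the honest noises are i.i.d.\ uniform on $[-\Delta,z]$, so $z+\min\bH$ has mean $2\Delta\big(\frac{x}{\ell+1}-y\big)$. Treating the second term by reflection, we obtain
\begin{align}
V'(z)=4\Delta\left[x^\ell\Big(\frac{x}{\ell+1}-y\Big)-y^\ell\Big(\frac{y}{\ell+1}-x\Big)\right]
=-\frac{8\Delta^2}{\ell+1}\,\frac{d}{dz}\big[xy(x^\ell+y^\ell)\big].
\end{align}
Since $y=0$ at $z=\Delta$, integration gives
\begin{align}
V(z)=V(\Delta)-\frac{8\Delta^2}{\ell+1}\,xy(x^\ell+y^\ell)\leq V(\Delta)\leq V(b),
\end{align}
as required. This expression for $V$ agrees with the one found in \cite[Appendix~H]{sybil} by a longer computation.

\end{document}
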